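# Instance-Optimal Pseudo-Label Optimism for the Bank Loan Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bank loan problem a lender sees the outcome of a loan only if it grants it, so a wrong rejection may never be corrected. Pacchiano et al. proposed to escape this loop by training on positive pseudo-labels, and proved a guarantee for i.i.d., separable, Lipschitz data. We give a pseudo-label algorithm that is near-optimal for every model class and every adversarial sequence of applicants. Its regret is within a factor $O(\log|\mathcal F|)$ of the local minimax regret at the true model, measured on the hardest subsequence of the applicants who arrived, for a lender who sees that subsequence in advance. For infinite classes such as neural networks, a log covering number replaces $\log|\mathcal F|$. Beyond realizability, the only condition is that the output bias can be shifted. We show that the factor cannot be improved and that passing to subsequences is unavoidable. We also extend the guarantee to contextual bandits with $K$ actions, and give a variant for i.i.d. separable data that uses two refits per round.

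## 1 Introduction

Lenders, employers and spam filters learn only about the cases they let through. In the *bank loan problem* (BLP), applicants arrive one at a time. A granted loan yields $+1$ or $-1$, and a rejection yields zero and no information. A model that wrongly rejects a group can therefore go on rejecting it forever.

The PLOT algorithm of Pacchiano, Singh, Chou, Berg and Foerster [1] retrains the model with fake positive labels before deciding. Those authors pose the problem for neural networks and adversarially changing applicants. Their theorem covers i.i.d. applicants, Lipschitz models and a known gap, with training restricted to a small ball around the query.

For a general class, the usual strategies can explore far too much. Section 4 gives an instance with one ReLU unit on which every optimistic algorithm has regret $\Omega(T)$ and minimax-tuned inverse gap weighting has regret $\Omega(\sqrt T)$. Our algorithm has regret $O(\log^2T)$ there. More generally, we show that a single algorithm explores about as little as the class and the applicants allow.

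The algorithm, Matched Pseudo-Label Optimism (MPLOT), keeps a base model trained on true labels and an ensemble trained with positive pseudo-labels on past rejections. For each applicant it asks:

> How much profit does the ensemble claim a rejection would forfeit?

It then spends about that amount on testing the claim. The analysis shows that whenever MPLOT has spent a lot, its own past ensembles form a lower bound certificate against every algorithm. We call this certificate a *trap*. The argument needs no eluder dimension, disagreement coefficient or margin condition.

### 1.1 Related Work

**Contextual bandits.** Inverse gap weighting [2] attains the worst-case rate $\sqrt{KT\log|\mathcal F|}$ for adversarial contexts [3]. Foster et al. [4] give gap-dependent bounds through disagreement coefficients for i.i.d. contexts and through the eluder dimension for adversarial ones. Their lower bounds concern a worst-case class or worst-case contexts, whereas ours concern the class and contexts at hand. MPLOT is inverse gap weighting with a scale chosen afresh for each context.

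**Instance optimality.** The theory of Graves and Lai [5] is asymptotic. Wagenmaker and Foster [6] make it non-asymptotic, including for contextual bandits with a known i.i.d. context distribution. Hao et al. [7] treat linear models with i.i.d. contexts. We know of no earlier instance-optimal regret guarantee for general classes and adversarial contexts. A trap resembles a dual solution of the Graves–Lai program with deadlines. Our benchmark is in the spirit of order-oblivious instance optimality [8].

**Optimistic weights.** Tilting a posterior toward profitable models is the idea of Feel-Good Thompson Sampling [9], developed further in [10]. Chase and Mehalel [11] raise the weight of experts whose positive predictions were ignored, much as in online set cover [12]. Our ensemble follows these ideas, and the variant in Theorem 3 is global optimism as in [13]. The new step is turning the learner's weights into a lower bound.

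**Learning with partial feedback.** The BLP is a noisy form of apple tasting [14], whose worst-case rates are studied in [11, 15]. Those rates do not distinguish between sequences of equal length.

## 2 Setting

We describe the problem with $K\ge2$ actions. A *model* is a function $g:\mathcal X\times[K]\to[0,1]$. The learner knows a class $\mathcal F$ containing the true model $q$. In round $t\le T$ an adversary, who sees the whole past, picks $x_t$. The learner picks $a_t$ and observes $y_t\sim\mathrm{Ber}(q(x_t,a_t))$. Write $X=(x_1,\dots,x_T)$.

**Reward.** Let $\Delta_g(x,a)=\max_b g(x,b)-g(x,a)$. The regret is
$$\mathcal R=\sum_{t=1}^T\Delta_q(x_t,a_t).$$
Let $\gamma(x)$ be the difference between the two largest values of $q(x,\cdot)$, and let $N(\epsilon)=\#\{t:\gamma(x_t)\le\epsilon\}$.

**The BLP as a contextual bandit.** The actions are Accept and Reject, and $g(x,\mathrm{Reject})=1/2$ for every model. We write $g(x)$ for the repayment probability $g(x,\mathrm{Accept})$. Then $\mathcal R$ is half the pseudo-regret of [1]. An applicant is *good* if $q(x)>1/2$ and *bad* if $q(x)<1/2$.

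**Benchmark.** Let $H^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2$. The Hellinger distance $H$ is a metric, and
$$(u-v)^2\le H^2(u,v)\le2|u-v|.$$
The quantity $h_g(x,a)=H^2(g(x,a),q(x,a))$ measures the evidence that one round gives for telling $g$ from $q$.

**Definition 1 (Local minimax regret).** For a fixed sequence $S=(z_1,\dots,z_n)$, let
$$V(q,S)=\inf_{\text{algorithms}}\ \sup_{g\in\mathcal F}\ \mathbb E_g\sum_{i=1}^n\Delta_g(z_i,a_i)\,\mathbf 1\Big\{\sum_{j\le i}h_g(z_j,a_j)\le1\Big\}.$$
Let $\mathsf{OPT}(q,X)$ be the maximum of $V(q,S)$ over subsequences $S$ of $X$.

The competitor in this definition knows $S$ and is given $q$ as a hint. If the hint is false, it is charged only until one unit of evidence against the hint has accumulated. So $V(q,S)$ is at most the minimax regret on $S$. Also, $\mathsf{OPT}(q,X)$ is at most the minimax regret of a lender who knows the pool $X$ and faces it in adversarial order, since the adversary can present $S$ first.

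## 3 Matched Pseudo-Label Optimism

**Overview.** We state the assumptions, define the ensemble's loss, and then give the algorithm and its guarantees. The letter $C$ denotes absolute constants.

**Assumption 1 (Realizability and covering).** We have $q\in\mathcal F$, and the learner has a finite $\mathcal G\subseteq\mathcal F$ that covers $\mathcal F$ to accuracy $1/T$ in the supremum norm.

For a confidence level $\delta\in(0,1)$, put
$$L=\ln|\mathcal G|+2\ln(2/\delta)+2.$$
For a finite class take $\mathcal G=\mathcal F$. For networks of fixed depth with $d$ bounded weights, bounded inputs and Lipschitz activations, $\ln|\mathcal G|=O(d\log(dT))$.

**Assumption 2 (Output bias, for the BLP).** For every $|\beta|\le1$, the model $qe^\beta/(qe^\beta+1-q)$ belongs to $\mathcal F$.

With the logistic link $\mu$ and $q=\mu(f)$, this model is $\mu(f+\beta)$. So Assumption 2 holds for any network with a free output bias. It also holds whenever labels are noiseless.

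**The base model.** Put a uniform prior on the models $(g+1/T)/(1+2/T)$, $g\in\mathcal G$. Let $\hat q_t(a)$ be the posterior mean at $(x_t,a)$ given the past outcomes. Let $b_t$ maximize $\hat q_t$, and put $\hat\Delta_t(a)=\hat q_t(b_t)-\hat q_t(a)$.

**Definition 2 (Claims and the pseudo-label loss).** Let $p_t$ be the learner's action distribution. The *claim* and the *discrepancy* of $g$ in round $t$ are
$$c_t(g)=\Big(\max_ag(x_t,a)-\max\{g(x_t,b_t),\hat q_t(b_t)\}\Big)_+,\qquad d_t(g)=\sum_ap_t(a)H^2\big(g(x_t,a),\hat q_t(a)\big).$$
With sums over the earlier rounds of the current phase, define
$$D_t(g)=\sum_{s<t}d_s(g),\qquad\mathcal L_t(g)=D_t(g)-\eta\sum_{s<t}c_s(g).$$

In the BLP, $c_t=0$ when the base model accepts. When it rejects, $\frac12-c_t(g)=\min\{1-g(x_t),\frac12\}$, which is a capped loss on the pseudo-label $1$. Thus $\mathcal L_t$ favors models that agree with the base model where labels were collected and that approve the applicants it rejected.

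**Algorithm 1 (MPLOT).** Run phases $j=0,1,\dots$, with weight $\eta=2^{-j}$ and budget $M=2^jL$. In round $t$:

1. Form the ensemble $\nu_t(g)\propto e^{-\mathcal L_t(g)}\mathbf 1\{D_t(g)\le4L\}$ on $\mathcal G$. If all weights vanish, take $\nu_t$ uniform.
2. Observe $x_t$ and compute the mean claim $\rho_t=\mathbb E_{g\sim\nu_t}c_t(g)$.
3. Play each $a\ne b_t$ with probability
$$p_t(a)=\frac1{2K}\cdot\frac{\rho_t}{\rho_t+\hat\Delta_t(a)},$$
read as $0$ if $\rho_t=0$. Otherwise play $b_t$.
4. If the values $\rho_s$ of this phase now sum to at least $M$, the phase is *finished* and the next one begins.

**Theorem 1.** *In the BLP, under Assumptions 1 and 2 and against any adaptive adversary, MPLOT satisfies with probability at least $1-\delta$*
$$\mathcal R\le CL\,\big(1+\mathsf{OPT}(q,X)\big).$$
*Under Assumption 1 alone, with the same probability, for all $\epsilon\in(0,1]$,*
$$\mathcal R\le C\big(L\,\mathsf{OPT}(q,X)+L/\epsilon+\sqrt{LN(\epsilon)}\big).$$

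Here $X$ is the sequence that actually occurred. One consequence is that MPLOT inherits the guarantees of other algorithms. Suppose that for each sequence $S$, some algorithm has expected regret at most $\Psi(S)$ under every model. Suppose also that deleting applicants never increases $\Psi$. Then $\mathsf{OPT}(q,X)\le\Psi(X)$, so the first bound gives $\mathcal R\le CL(1+\Psi(X))$, simultaneously for all such $\Psi$.

**Larger action spaces.** Pacchiano et al. ask for an extension to more actions. Algorithm 1 applies without change.

**Theorem 2.** *For any $K$, under Assumption 1 and against any adaptive adversary, with probability at least $1-\delta$, MPLOT satisfies both $\mathcal R\le C\sqrt{KLT}$ and, for all $\epsilon\in(0,1]$,*
$$\mathcal R\le CL(K+L)\big(\mathsf{OPT}(q,X)+1/\epsilon\big)+C\sqrt{KLN(\epsilon)}.$$

**Two refits per round.** A direct implementation of MPLOT takes time $O(K|\mathcal G|)$ per round. In the i.i.d. separable regime of [1], one retrained model can replace the ensemble.

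Consider the BLP with finite $\mathcal F=\mathcal G$, applicants drawn i.i.d. from $P$, and a known $\tau>0$ with $\gamma(x)\ge\tau$ for all $x$. Let $A(g)=\{x:g(x)\ge\frac12+\tau\}$. In round $t$:

1. Minimize the total cross-entropy on the accepted applicants.
2. Among the models within $2L$ of that minimum, choose $g_t$ to maximize $\#\{s<t:x_s\in A(g)\}$. This fits a positive pseudo-label to every past applicant.
3. Accept exactly when $x_t\in A(g_t)$.

**Theorem 3.** *Let $\overline{\mathsf{OPT}}$ be the expectation, over a pool of $T$ draws from $P$, of the maximum of $\mathsf{OPT}(q,\cdot)$ over orderings of the pool. With probability at least $1-\delta$, this variant satisfies*
$$\mathcal R\le C\Big(\frac L\tau\,\overline{\mathsf{OPT}}+\frac1{\tau^2}+L\ln(eT)\Big).$$

The proofs are in Appendices A to C.

## 4 Examples and Limits

All the examples are instances of the BLP.

**Separable Lipschitz data.** Suppose that all models are $\Lambda$-Lipschitz and that $\gamma(x_t)\ge\tau$ for all $t$. Suppose the bad applicants fall into $n$ cells of diameter at most $\tau/(2\Lambda)$.

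On any subsequence, a competitor can accept every good applicant, and accept the bad ones in each cell until their total cost exceeds $4/\tau$. If $g>1/2$ somewhere in a cell, then accepting any applicant of that cell gives $h_g\ge(\Delta_q-\tau/2)^2\ge\tau\Delta_q/4$. So no rejection that is wrong under $g$ is charged. Every acceptance satisfies $\Delta_g\le2\Delta_q+h_g/\tau$. Hence $\mathsf{OPT}\le10(n+1)/\tau$.

Theorem 1 with $\epsilon=\tau/2$ gives $\mathcal R=O(L(n+1)/\tau)$. Compared with [1], this bound pays the factor $L$. In return it allows adversarial arrivals and needs no knowledge of $\tau$ and no focus radius.

**One ReLU unit.** On the unit sphere of $\mathbb R^d$, take the logits
$$\beta+20(\langle\theta,x\rangle-0.9)_+,\qquad\|\theta\|\le1,\quad\beta\in[-2,0].$$
Let $q$ have $\theta=0$ and $\beta=-1$. Choose $T$ applicants with pairwise inner products at most $1/2$, which is possible with $d=O(\log T)$.

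Since $\|x_s+x_t\|\le\sqrt3<1.8$, no model approves two of them. Rejecting everyone shows that $\mathsf{OPT}\le1/2$. So MPLOT has regret $O(\log^2T+\log(1/\delta))$.

An algorithm that is optimistic in the sense of [1] never rejects a good applicant. Suppose this holds with probability at least $1/2$ under every model. The model $(\theta,\beta)=(x_t,-1)$ approves $x_t$ and agrees with $q$ on all earlier applicants. So under $q$ the algorithm accepts each $x_t$ with probability at least $1/2$, and its expected regret is at least $T/10$. Inverse gap weighting with its usual scale $\sqrt{T/L}$ has expected regret $\Omega(\sqrt T)$ here.

The next two propositions use noiseless labels, so Assumption 2 holds.

**Proposition 1 (The logarithmic factor is necessary).** *For each $k$ there are a class of size $2^k$ and a family of sequences such that every subsequence has minimax regret at most $1$. Yet every algorithm has expected regret at least $k/4$ on some sequence and model.*

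*Proof.* The applicants are the non-root nodes of a binary tree of depth $k$. For a leaf $v$, let $g_v$ be the indicator of the path to $v$. The sequence $X_v$ descends this path and presents both children of each node, left child first.

On a known subsequence of $X_v$, accept the nodes of the path until the first default, and reject everything else. Under any model this makes at most one wrong acceptance and one wrong rejection, each costing $1/2$.

If instead $v$ is unknown and uniform and $q=g_v$, each left child is good with probability $1/2$ given the past. Each level then costs at least $1/4$ in expectation. ∎

**Proposition 2 (Subsequences are necessary).** *For infinitely many $T$ there are a class of size $O(T)$ and a family of sequences of length $T$, each with minimax regret $O(\log T)$. Yet every algorithm has expected regret $\Omega(\sqrt T)$ on some sequence and model.*

*Proof.* Let $n=2^k-1$. The applicants are $w_{il}$ and $v_{ij}$, for $i,j\le n$ and $l\le k$. The class consists of the zero model and models $g_{ij}$. The model $g_{ij}$ equals $1$ at $v_{ij}$ and at those $w_{il}$ for which bit $l$ of $j$ is $1$, and equals $0$ elsewhere. The sequence $X_I$ lists all the $w_{il}$ in a fixed order, followed by $n$ copies of each of $v_{I1},\dots,v_{In}$. So $T=nk+n^2$.

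A lender who knows $I$ accepts $w_{I1},\dots,w_{Ik}$. If the outcomes spell some $j\ne0$, it also accepts the copies of $v_{Ij}$. It rejects everything else, and its regret is at most $k$.

Now take an algorithm with expected regret at most $n/4$ on every $X_I$ under the zero model. It then accepts at most $n/2$ applicants in expectation. Draw $I,J$ uniformly. In the run under the zero model, each accepted applicant has $g_{IJ}=1$ with conditional probability at most $1/n$. So with probability at least $1/2$ none does. On that event the run under $g_{IJ}$ is identical and has regret at least $n/2$. Hence some pair $(I,J)$ gives expected regret at least $n/4$. ∎

## 5 Conclusion

Matching the cost of exploration to the profit claimed by a pseudo-labeled ensemble gives regret within an optimal factor of $\mathsf{OPT}$, for every class with an output bias and every sequence of applicants. Two questions remain open. We do not know whether the term $L^2$ in Theorem 2 is necessary. We also do not know whether the refitting variant of Theorem 3 can dispense with the gap.

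## 6 Statement of Broader Impact

Exploratory loans can correct the persistent exclusion of a group, but they also expose some borrowers to default. Our results bound how much exploration is needed. They assume a correct model class and immediate feedback, and they give no guarantee to individual applicants. The benchmark takes a worst case over subsequences, so it does not reflect every advantage of i.i.d. arrivals. We ran no experiments, and we do not analyze approximate sampling from the ensemble.

## A Why Traps?

A trap is a collection of alternative models, each with a deadline. Ignoring any one of them is costly if it is true, and testing many of them in time is costly if $q$ is true.

**Definition 3 (Trap).** Let $S=(z_i)$ be a finite sequence with $\gamma(z_i)\ge\epsilon>0$, and let $a_i^\star$ be the optimal action under $q$ at $z_i$. Let $\lambda$ be a finitely supported distribution on pairs $(g,u)$ of a model and a deadline. We call $(S,\lambda)$ an *$(\epsilon,W,B)$-trap* if:

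- **(T1)** $\sum_{i\le u}\Delta_g(z_i,a_i^\star)\ge W$ for every pair in the support of $\lambda$.
- **(T2)** $\sum_{i\le u}h_g(z_i,a_i^\star)\le1/8$ for every such pair.
- **(T3)** $\mathbb E_\lambda[\mathbf 1\{i\le u\}h_g(z_i,a)]\le\Delta_q(z_i,a)/B$ for every $i$ and every $a\ne a_i^\star$.

We use a standard change of measure.

**Lemma 1.** *Run any algorithm on a fixed sequence, and let $\alpha\le1$. Let $E$ be an event determined by the first $u$ rounds, on which $\sum_{i\le u}h_g(z_i,a_i)\le\alpha$. Then $|\mathbb P_g(E)-\mathbb P_q(E)|\le\sqrt\alpha$.*

*Proof.* Condition on the algorithm's random seed. Stop after round $u$, or as soon as a chosen action takes the running sum above $\alpha$, before its outcome is seen. The stopped transcript determines $E$.

A round with $h_g=v\le\alpha$ has Hellinger affinity $1-v/2$, and $(1-\frac v2)(1-\frac{\alpha-v}2)\ge1-\frac\alpha2$. By induction on the number of remaining rounds, the two laws of the stopped transcript have affinity at least $1-\alpha/2$. Their total variation distance is therefore at most $\sqrt\alpha$. ∎

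**Lemma 2.** *If $(S,\lambda)$ is an $(\epsilon,W,B)$-trap, then $V(q,S)\ge\min\{B/32,\ (W-1/\epsilon)/4\}$.*

*Proof.* Under $q$ every round is charged, so we may assume that the algorithm's expected regret under $q$ is at most $B/32$. Put
$$J_{g,u}=\sum_{i\le u:\ a_i\ne a_i^\star}h_g(z_i,a_i).$$
By (T3), $\mathbb E_\lambda\mathbb E_qJ_{g,u}\le1/32$. Fix a pair in the support with $\mathbb E_qJ_{g,u}\le1/32$. Let $E$ be the event $\sum_{i\le u}h_g(z_i,a_i)\le1/4$. Markov's inequality and (T2) give $\mathbb P_q(E)\ge3/4$, so Lemma 1 gives $\mathbb P_g(E)\ge1/4$.

For $a\ne a_i^\star$, the inequality $\sqrt h\le\epsilon/2+h/(2\epsilon)$ gives
$$\Delta_g(z_i,a)-\Delta_g(z_i,a_i^\star)\ge\epsilon-\sqrt{h_g(z_i,a_i^\star)}-\sqrt{h_g(z_i,a)}\ge-\frac{h_g(z_i,a_i^\star)+h_g(z_i,a)}{2\epsilon}.$$
The resulting bound is trivial for $a=a_i^\star$. On $E$ all rounds up to $u$ are charged. By (T1) and (T2), their regret under $g$ is at least $W-\frac3{16\epsilon}\ge W-\frac1\epsilon$. ∎

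## B MPLOT Theory: Proofs of Theorems 1 and 2

Fix $g^\circ\in\mathcal G$ within $1/T$ of $q$. Define
$$e_t=\sum_ap_t(a)H^2\big(\hat q_t(a),q(x_t,a)\big),\qquad\hat e_t=\mathbb E_{g\sim\nu_t}d_t(g),\qquad r_t=\sum_ap_t(a)\Delta_q(x_t,a).$$
Write $\xi_t(a)=|\hat q_t(a)-q(x_t,a)|$. Then $\sum_ap_t(a)\xi_t(a)^2\le e_t$. Note also that $p_t(b_t)\ge1/2$.

**Lemma 3.** *With probability at least $1-\delta$, we have $\sum_te_t\le L$ and $\mathcal R\le2\sum_tr_t+L$.*

*Proof.* Let $Q_t$ be the probability of $y_t$ under $\hat q_t(a_t)$ divided by its probability under $q(x_t,a_t)$. Given the past and $x_t$, the mean of $\sqrt{Q_t}$ is at most $1-e_t/2\le e^{-e_t/2}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_te_t\le2\ln(2/\delta)-\sum_t\ln Q_t.$$
The smoothed version of $g^\circ$ gives each outcome at least $(1+2/T)^{-1}$ times its true probability. Hence the Bayes mixture satisfies $\prod_tQ_t\ge e^{-2}/|\mathcal G|$, which proves the first bound. The second follows from Markov's inequality in the same way, using $\mathbb Ee^Z\le e^{2\mathbb EZ}$ for $Z\in[0,1]$. ∎

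The rest of this appendix concerns a fixed run in which these two bounds hold.

**Lemma 4 (The ensemble).** *Consider a phase with budget $M$, finished or not. With sums and maxima over its rounds:*

- *(a)* $\sum_tc_t(g^\circ)\le9M$.
- *(b)* $\sum_t\hat e_t\le81L$.
- *(c)* $\sum_g\max_t\nu_t(g)\le14L$.
- *(d) If $\nu_u(g)>0$, then* $\sum_{t\le u}\sum_ap_t(a)h_g(x_t,a)\le12L$.

*Proof.* The triangle inequality for $H$ gives $\sum_td_t(g^\circ)\le2L+4\le4L$. So $g^\circ$ is never removed. Also $\sum_t\rho_t\le M+1\le2M$, so $\eta\sum_t\rho_t\le2L$.

Split each update, before any reset, into two steps:
$$\nu_t'=\nu_te^{\eta c_t}/Z_t,\qquad\nu_{t+1}=\nu_t'\phi_t/Y_t,\qquad\phi_t=e^{-d_t}\mathbf 1\{D_{t+1}\le4L\}.$$
The normalizers satisfy $1\le Z_t\le1+2\eta\rho_t$ and $0<Y_t\le1$. The product $\prod_tZ_tY_t$ is the final total weight divided by $|\mathcal G|$. It is therefore at least $\exp(\eta\sum_tc_t(g^\circ)-4L)/|\mathcal G|$. Taking logarithms and using $1-Y_t\le-\ln Y_t$ gives
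$$\eta\sum_tc_t(g^\circ)+\sum_t(1-Y_t)\le\sum_t\ln Z_t+5L\le9L.\tag{1}$$
Since $\eta=L/M$, this proves (a).

We have $\nu_t'\ge\nu_t/3$. Since $d_t\le2$, we also have $1-\phi_t\ge d_t/3$. Thus $\hat e_t\le9(1-Y_t)$, and (1) gives (b).

For (c), we have $\sum_g(\nu_t'-\nu_t)_+\le Z_t-1\le2\eta\rho_t$ and
$$\sum_g(\nu_{t+1}-\nu_t')_+=\sum_g(\nu_t'-\nu_{t+1})_+\le\sum_g\nu_t'(1-\phi_t)=1-Y_t.$$
A maximum is at most the initial value plus all later increases. So the sum in (c) is at most $1+4L+9L$.

Finally, $\nu_u(g)>0$ implies $\sum_{t\le u}d_t(g)\le4L+2$. The triangle inequality bounds the sum in (d) by $2(4L+2)+2L\le12L$. ∎

**Lemma 5.** *In every round, $\rho_t^2\le2K\hat e_t$.*

*Proof.* Assume $\rho_t>0$. If $c_t(g)>0$, the best action $a$ of $g$ differs from $b_t$ and satisfies $g(x_t,a)-\hat q_t(a)\ge c_t(g)+\hat\Delta_t(a)$. Since $v^2/w\ge2v-w$ for $w>0$,
$$d_t(g)\ge\frac{\rho_t}{2K}\cdot\frac{(c_t(g)+\hat\Delta_t(a))^2}{\rho_t+\hat\Delta_t(a)}\ge\frac{\rho_t}{2K}\big(2c_t(g)-\rho_t\big).$$
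The resulting bound is trivial if $c_t(g)=0$. Average it over $g\sim\nu_t$. ∎

Fix $\epsilon\in(0,1]$. Call round $t$ *clean* if
$$\gamma(x_t)>\epsilon,\qquad\rho_t>0,\qquad e_t+\hat e_t\le\frac{\epsilon\rho_t}{32K}.$$

**Lemma 6.** *In a clean round, $b_t$ is optimal under $q$, and $p_t(a)\ge\rho_t/(4K\Delta_q(x_t,a))$ for all $a\ne b_t$.*

*Proof.* Lemma 5 gives $\rho_t\le\epsilon/16$. Put $s_a=\rho_t+\hat\Delta_t(a)$. Every action, including $b_t$, has $p_t(a)\ge\rho_t/(2Ks_a)$, so $\xi_t(a)^2\le\epsilon s_a/16$. Thus $\xi_t(b_t)\le\epsilon/16$ and $\xi_t(a)\le(\epsilon+s_a)/8$. It follows that
$$q(x_t,b_t)-q(x_t,a)\ge s_a-\rho_t-\xi_t(a)-\xi_t(b_t)\ge\tfrac78s_a-\tfrac\epsilon4.$$
No action beats $b_t$ by more than $\epsilon/4$, and $\gamma(x_t)>\epsilon$, so $b_t$ is optimal. For $a\ne b_t$ we then have $\epsilon<\Delta_q(x_t,a)$, and the display gives $s_a\le2\Delta_q(x_t,a)$. ∎

The next lemma is the main step. It builds a trap from the ensembles of a finished phase.

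**Lemma 7.** *Let $\kappa=1$ in the BLP and $\kappa=K+L$ in general. The budget of every finished phase satisfies*
$$M\le C\kappa L\big(\mathsf{OPT}(q,X)+1/\epsilon\big)+C\sqrt{KLN(\epsilon)}.$$

*Proof.* All rounds below belong to this phase.

*Step 1: most claims are made in clean rounds.* By Lemmas 4(b) and 5 and Cauchy–Schwarz, the rounds with $\gamma(x_t)\le\epsilon$ contribute at most $\sqrt{162KLN(\epsilon)}$ to $\sum_t\rho_t$. The other unclean rounds contribute at most
$$\frac{32K}\epsilon\sum_t(e_t+\hat e_t)\le\frac{2624KL}\epsilon.$$
If either bound exceeds $M/4$, the lemma holds. Otherwise $M':=\sum_{t\text{ clean}}\rho_t\ge M/2$.

*Step 2: choose the alternatives.* Define a distribution on pairs $(g,u)$, with $u$ clean, by
$$\lambda_0(g,u)=\nu_u(g)c_u(g)/M'.$$
Put $\ell_t(a)=\mathbb E_{\lambda_0}[\mathbf 1\{t\le u\}h_g(x_t,a)]$. Lemma 4(d) gives $\sum_t\sum_ap_t(a)\ell_t(a)\le12L$.

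*Step 3: delete the rounds in which evidence is cheap.* Let $S_0$ be the set of clean rounds with
$$\sum_ap_t(a)\ell_t(a)\le48L\rho_t/M'.$$
By Step 2, the values $\rho_t$ of the other clean rounds sum to at most $M'/4$. Hence $\lambda_0(u\notin S_0)\le1/4$. For $t\in S_0$ and $a\ne b_t$, divide by the lower bound on $p_t(a)$ in Lemma 6. The factor $\rho_t$ cancels, leaving
$$\ell_t(a)\le\frac{384KL}M\,\Delta_q(x_t,a).\tag{2}$$

*Step 4: most alternatives keep a large claim.* Let $W_0=M/(112L)$. Call $(g,u)$ *ripe* if $u\in S_0$ and $\sum_{t\in S_0,\,t\le u}c_t(g)\ge W_0$.

For fixed $g$, the rounds $u\in S_0$ with $(g,u)$ unripe form an initial segment of $S_0$, and the claims of $g$ on that segment sum to less than $W_0$. By Lemma 4(c), these pairs have total $\lambda_0$-mass at most $14LW_0/M'\le1/4$. So the ripe pairs have mass at least $1/2$. Since $c_t(g)\le\Delta_g(x_t,b_t)$ and $b_t$ is optimal on $S_0$, they satisfy (T1) with $W=W_0$.

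*Step 5: the BLP.* Here $\rho_t>0$ forces $b_t=\mathrm{Reject}$, so the sum in (T2) is zero. Condition $\lambda_0$ on the ripe pairs, which at most doubles the bound (2). This gives an $(\epsilon,W_0,M/(1536L))$-trap on the subsequence $S_0$. Lemma 2 yields $M\le CL(\mathsf{OPT}+1/\epsilon)$.

*Step 6: general $K$.* The optimal action may now provide free evidence, so we thin the sequence. Let $\pi=1/(800L)$. If $\pi W_0<16$, then $M\le CL^2$ and the lemma holds. Otherwise keep each round of $S_0$ independently with probability $\pi$.

Fix a ripe pair. By Lemma 4(d) and $p_t(b_t)\ge1/2$, its sum in (T2) after thinning has mean at most $24L\pi=0.03$. So (T2) fails with probability at most $1/4$. Its retained claim has mean at least $\pi W_0\ge16$ and variance at most its mean. By Chebyshev's inequality, that claim falls below $\pi W_0/2$ with probability at most $1/4$.

Hence, for some outcome of the thinning, the ripe pairs that pass both tests have $\lambda_0$-mass at least $1/4$. Conditioning on them gives an $(\epsilon,\pi W_0/2,M/(1536KL))$-trap on a subsequence of $X$. Lemma 2 completes the proof. ∎

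**Lemma 8.** *In the BLP under Assumption 2, the quantity $m=\inf_{0<\epsilon\le1}(1/\epsilon+\sqrt{N(\epsilon)})$ satisfies $m\le100+1600\,\mathsf{OPT}(q,X)$.*

*Proof.* Assume $m\ge100$ and put $\epsilon=2/m\le1/50$. Then $N(\epsilon)\ge1/\epsilon^2$. Let $S$ consist of $n=\lfloor1/(100\epsilon^2)\rfloor$ applicants with $|q(x)-\frac12|\le\epsilon$.

Since $\mu'\ge1/5$ on $[-\frac12,\frac12]$, their true logits satisfy $|f|\le5\epsilon$. So the models $g_\pm=\mu(f\pm10\epsilon)$ satisfy $g_+\ge\frac12+\epsilon$ and $g_-\le\frac12-\epsilon$ on $S$.

The curve $z\mapsto(\sqrt{\mu(z)},\sqrt{1-\mu(z)})$ has speed at most $1/4$. Hence the total evidence on $S$ for either model is at most $n(2.5\epsilon)^2\le1/16$, and every round is charged. By Lemma 1, in each round
$$\mathbb P_{g_+}(\mathrm{Reject})+\mathbb P_{g_-}(\mathrm{Accept})\ge1/2.$$
Therefore $V(q,S)\ge\epsilon n/4\ge1/(800\epsilon)=m/1600$. ∎

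**Proof of Theorems 1 and 2.** The definition of a claim gives $\max_aq(x_t,a)\le c_t(q)+\hat q_t(b_t)+\xi_t(b_t)$. So
$$\Delta_q(x_t,a)\le c_t(q)+\hat\Delta_t(a)+\zeta_t(a),\qquad\zeta_t(a):=\xi_t(a)+\xi_t(b_t).\tag{3}$$
We have $\sum_ap_t(a)\hat\Delta_t(a)\le\rho_t/2$ and $\sum_ap_t(a)\zeta_t(a)^2\le6e_t$. Thus in every round
$$r_t\le c_t(q)+\rho_t/2+\sqrt{6e_t}.\tag{4}$$
If $\gamma(x_t)>\epsilon$, every suboptimal $a$ satisfies $\zeta_t(a)\le\Delta_q(x_t,a)/2+\zeta_t(a)^2/(2\epsilon)$. For such rounds, (3) gives
$$r_t\le2c_t(q)+\rho_t+6e_t/\epsilon.\tag{5}$$

Let $M^\star$ be the budget of the last phase. The budgets sum to at most $2M^\star$, and $c_t(q)\le c_t(g^\circ)+2/T$. By Lemma 4(a), $\sum_tc_t(q)\le18M^\star+2$. Also $\sum_t\rho_t\le4M^\star$. Use (4) on the $N(\epsilon)$ rounds with small gap and (5) on the others. With Lemma 3, this gives
$$\mathcal R\le C\big(M^\star+\sqrt{LN(\epsilon)}+L/\epsilon\big).\tag{6}$$

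Either $M^\star=L$, or $M^\star$ is twice the budget of a finished phase. Lemma 7 therefore gives the bounds involving $\epsilon$ in both theorems. Lemma 8 then gives the first bound of Theorem 1.

Finally, Lemmas 4(b) and 5 bound every finished budget by $\sqrt{162KLT}$. Taking $\epsilon=1$ in (6) gives $\mathcal R\le C(\sqrt{KLT}+L)$. Since also $\mathcal R\le T$, we conclude that $\mathcal R\le C\sqrt{KLT}$. ∎

## C Proof of Theorem 3

Write $h_g(x)$ for $h_g(x,\mathrm{Accept})$. Let $U(g)=A(g)\setminus A(q)$ and $F(g)=A(q)\setminus A(g)$ be the sets of wrong acceptances and wrong rejections. Put $U_t=U(g_t)$ and $M=\sum_tP(U_t)$.

**Concentration.** Let $\mathrm{CE}_t$ be the total cross-entropy on the applicants accepted in rounds $1,\dots,t$. With probability at least $1-3|\mathcal F|e^{-L}\ge1-\delta$, for all $g$ and $t$,
$$\sum_{s\le t}\mathbb E_{x\sim P}\big[\mathbf 1\{x\in A(g_s)\}h_g(x)\big]\le\mathrm{CE}_t(g)-\mathrm{CE}_t(q)+2L,\tag{7}$$
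$$\sum_{s\le t}\big(\mathbf 1\{x_s\in U(g)\}-\mathbf 1\{x_s\in F(g)\}\big)\le t\big(2P(U(g))-\tfrac12P(F(g))\big)+L,\tag{8}$$
$$\mathcal R\le2\sum_{s\le T}\big(P(U_s)+P(F(g_s))\big)+L.\tag{9}$$
Each follows from Ville's maximal inequality at level $e^L$ and a union bound. For (7), use the square-root likelihood ratio of $g$ to $q$, as in Lemma 3. For (8), the exponential of a summand has mean at most $\exp(2P(U(g))-P(F(g))/2)$. Inequality (9) is proved as in Lemma 3.

By (7), $q$ is always eligible in step 2. So the left side of (8) at time $t-1$ is nonnegative for $g=g_t$. For $t\ge2$ this gives $P(F(g_t))\le4P(U_t)+2L/(t-1)$. By (9),
$$\mathcal R\le10M+CL\ln(eT).$$
Since $g_t$ is eligible, (7) also gives
$$\sum_{s\le t}\mathbb E_{x\sim P}\big[\mathbf 1\{x\in U_s\}h_{g_t}(x)\big]\le4L+2\le5L.\tag{10}$$

**Building a trap.** Fix the run. We may assume $M\ge128$. Let $n(x)=\#\{t:x\in U_t\}$, so that $\mathbb En(x)=M$. When $n(x)\ge1$, let $\sigma(x)$ be the $\lceil n(x)/2\rceil$-th such time. At least $n(x)/2$ of these times are at most $\sigma(x)$, and at least $n(x)/2$ are at least $\sigma(x)$.

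Put $\lambda_0(t)=P(U_t)/M$ and $\ell(x)=\sum_{t\ge\sigma(x)}\lambda_0(t)h_{g_t}(x)$, with $\ell(x)=0$ if $n(x)=0$. Averaging (10) over $t\sim\lambda_0$ gives $\mathbb E[n(x)\ell(x)]\le10L$. Call $x$ *light* if $n(x)\ge1$ and $\ell(x)\le20L/M$. Then $\mathbb E[n(x)\mathbf 1\{x\text{ light}\}]\ge M/2$.

Let $U_t'$ be the set of light $x\in U_t$ with $\sigma(x)\le t$. Then $\sum_tP(U_t')\ge M/4$. The times with $P(U_t')\ge M/(8T)$ contribute at least $M/8$ to this sum, so they have $\lambda_0$-mass at least $1/8$.

Draw a fresh pool of $T$ applicants. By Chebyshev's inequality, for each of these times the pool contains at least $M/16$ points of $U_t'$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, the times for which this succeeds have $\lambda_0$-mass at least $1/16$.

On that event, let $S$ be the light points of the pool, sorted by $\sigma$. Pair $g_t$ with the last position at which $\sigma\le t$, and condition $\lambda_0$ on the successful times. Light points are bad, so Reject is optimal on $S$ and (T2) holds. Each point of $U_t'$ contributes at least $\tau$ to the sum in (T1). The left side of (T3) is at most $16\ell(x)\le320L/M$, while accepting a light point costs at least $\tau$.

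We have therefore built a $(\tau,\ \tau M/16,\ \tau M/(320L))$-trap. Lemma 2 gives
$$\overline{\mathsf{OPT}}\ge\frac12\min\Big\{\frac{\tau M}{10240L},\ \frac{\tau M}{64}-\frac1{4\tau}\Big\}.$$
Hence $M\le C(L\,\overline{\mathsf{OPT}}/\tau+1/\tau^2)$, and the theorem follows. ∎
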